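\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tO}{\widetilde{\mathcal O}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Near-Optimal High-Accuracy Rates for Federated PL--Concave Minimax Optimization with Nonlinear Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fairness constraints turn federated learning (FL) into a minimax problem that is nonconvex in the model, concave in the multipliers, and nonlinearly coupled. We assume that the global risk is $L$-smooth and satisfies the $\mu$-Polyak--\L ojasiewicz (PL) condition for every multiplier in a compact convex set of diameter $D$. Existing bounds for this class exceed the strongly convex rate by a factor $\sqrt\kappa$, where $\kappa=L/\mu$. For plain minimization this loss is known to be unavoidable. We prove that in the minimax problem it can be replaced by an additive term. Our algorithm reaches expected primal error $\epsilon$ in $\tO(L/\sqrt{\mu\bar\rho}+\kappa^2)$ communication rounds, where $\bar\rho=\max\{\rho,\epsilon/D^2\}$ and $\rho\ge0$ is the modulus of strong concavity. Up to logarithms, this is optimal among zero-respecting protocols when $\kappa\ge16$ and $\bar\rho\le L/\kappa^3$. For a Lagrangian, the second condition holds for all small $\epsilon$. The leading variance term of the sample complexity is also optimal up to logarithms. Finally, we show that the rate is impossible if only the primal risk is assumed to be PL.
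\end{abstract}

\section{Introduction}
Federated learning (FL) trains one model on data held by many clients. The model is often required to treat sensitive groups equally, and a common approach is to attach multipliers to this requirement and solve the resulting minimax problem. Dunda and Song \cite{ffalm} follow this approach with an augmented Lagrangian. They model the nonconvexity of deep networks by the Polyak--\L ojasiewicz (PL) condition, imposed for every value of the multiplier, and state a rate of $\mathcal O(T^{-2/3})$ after $T$ rounds. Their theorem requires strong concavity, although a Lagrangian is affine in its multiplier. It leaves open how fast such problems can be solved, and how much of the cost is due to nonconvexity.

For minimization, the cost of nonconvexity is known. With condition number $\kappa$, a strongly convex function needs about $\sqrt\kappa$ gradients and a PL function needs about $\kappa$ \cite{yue}. The same factor $\sqrt\kappa$ separates the best known minimax bounds from their strongly convex counterparts, so one might expect it to be necessary there too. We show that for a Lagrangian it disappears at high accuracy. The reason is that the PL condition at \emph{every} multiplier is much stronger than the PL condition for the primal risk, which is the consequence that the best previous bounds use.

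\subsection{Contributions}
We consider a global risk that is $L$-smooth, $\mu$-PL in the model for every multiplier, and $\rho$-strongly concave, with $\rho\ge0$, on a compact convex set of diameter $D$. Put $\kappa=L/\mu$ and $\bar\rho=\max\{\rho,\epsilon/D^2\}$. The coupling may be nonlinear in both variables, minimizers need not be unique, and no similarity between clients is assumed.
\begin{itemize}
\item We propose federated anchored multiplier averaging (FAMA). It returns a single model with expected primal error $\epsilon$ in $\tO(L/\sqrt{\mu\bar\rho}+\kappa^2)$ rounds. The best previous bound known to us is $\tO(\sqrt\kappa\,L/\sqrt{\mu\bar\rho})$. Ours is smaller once $\bar\rho$ is below $L/\kappa^2$, up to logarithms.
\item With gradient variance $B^2$, the same run uses $\tO(B^2/(\bar\rho\epsilon)+\kappa^4B^2/(\mu\epsilon))$ stochastic gradients, plus one per client and round.
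\item For $\kappa\ge16$ and up to logarithms, the round bound is optimal among zero-respecting protocols when $\bar\rho\le L/\kappa^3$. The variance-dependent part of the sample bound is optimal among all algorithms when $\bar\rho\le L/\kappa^5$.
\item If only the primal risk is PL, zero-respecting methods need $\Omega(\sqrt\kappa\,L/\sqrt{\mu\rho})$ gradients on unconstrained problems. Hence the two PL assumptions used in the literature have different complexities.
\end{itemize}
The main new tool is a transport inequality for minimizers (Lemma~\ref{lem:transport}). It recovers, with a logarithmic loss, the one consequence of strong convexity that the acceleration needs.

\section{Related Work}
We group earlier results by whether training is centralized or federated.

\subsection{Minimax optimization in centralized learning}
Under strong convexity, the complexity is $L/\sqrt{\mu\bar\rho}$ up to logarithms. Lower bounds appear in \cite{ouyang,zhz}, algorithms for general coupling in \cite{thek,ljj}, and a stochastic algorithm in \cite{lanli}.

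Under PL conditions, global convergence is proved in \cite{ykh,guo}, and stationarity in the PL--concave case is studied in \cite{boroun}. If the risk is strongly concave and $\mu$-PL for every multiplier, then the primal risk is $\mu$-PL \cite{ykh}. Restarting a near-optimal nonconvex--strongly-concave method \cite{ljj,zygkh} therefore gives $\tO(\kappa\sqrt{L/\rho})$, and dual regularization extends this to $\rho=0$. This is the previous bound quoted above. The lower bounds in \cite{ltzj,zygkh,wgy,zwy,panli} do not impose the PL condition on the minimizing variable. Fatkhullin et al.\ \cite{fat} obtain $\tO(1/\epsilon)$ for smooth constrained problems under the different assumption of hidden convexity.

Several ingredients of FAMA are borrowed. Playing a best response to an average against a proximal player is familiar from no-regret accounts of acceleration \cite{wal}. Warm-started inner loops whose guarantees telescope appear in \cite{sliding,lanli}. Our inner loop is accelerated stochastic approximation \cite{lan} with an inexact oracle \cite{dgn}. We recover the model by the recursive regularization of Allen-Zhu \cite{az}.

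\subsection{Minimax optimization and fairness in FL}
Local descent ascent is analyzed in \cite{deng,sharma}, and multiplier methods for group fairness are proposed in \cite{fpfl,bgl,ffalm}. The analysis in \cite{ffalm} places the PL condition on each client, and the last inequality of its proof keeps a heterogeneity term that does not decay with $T$. We place the condition on the global risk. The client-wise condition implies ours, with a smaller modulus, when the additive constant in the dissimilarity bound of \cite{ffalm} is zero. It does not imply ours in general.

\section{Preliminaries}
This section fixes the notation, the communication model, and the motivating fairness problem.

\subsection{Notations}
The model is $w\in\R^d$ and the multiplier is $\lambda\in\Lambda$. The set $\Lambda\subset\R^m$ is compact and convex with diameter at most $D$, and $\Pi$ is the projection onto it. All norms are Euclidean. For a risk $F(w,\lambda)$, define
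\[
R(w)=\max_{\lambda\in\Lambda}F(w,\lambda),\qquad \psi(\lambda)=\inf_wF(w,\lambda),\qquad W(\lambda)=\arg\min_wF(w,\lambda).
\]
We call $R$ the primal risk and $\psi$ the dual function, and write $R^*=\inf R$ and $\psi^*=\max\psi$. The dual function \emph{anchored} at $z\in\R^d$ is
\[
\psi_z(\lambda)=\min_w\{F(w,\lambda)+L\|w-z\|^2\}\ \ge\ \psi(\lambda),
\]
where $L$ is the smoothness constant.

\subsection{Minimax FL Framework}
There are $N$ clients with weights $p_i>0$ summing to one, and the global risk is $F=\sum_ip_iF_i$. In one round, the server broadcasts a point $(w,\lambda)$, each client returns a minibatch gradient of $F_i$ at that point, and the server forms the weighted average. The goal is a model $\hat w$ with $\E R(\hat w)-R^*\le\epsilon$.

\subsection{Group Fairness Constraints}
Let $\mathcal L_i(w)$ be the loss of client $i$, and let $\Delta_i(w)$ be the difference between the losses of its two sensitive groups. We wish to minimize $\mathcal L=\sum_ip_i\mathcal L_i$ subject to $\Delta_i(w)=0$ for all $i$. With one multiplier per client and a penalty $\beta\ge0$, the augmented Lagrangian is given by
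\begin{equation}
F_i(w,\lambda)=\mathcal L_i(w)+\frac{\lambda_i}{\sqrt{p_i}}\Delta_i(w)+\frac\beta2\Delta_i(w)^2,\qquad \Lambda=\{\lambda\in\R^N:\|\lambda\|\le D/2\}.\label{eq:fair}
\end{equation}
This risk is not strongly concave, and its coupling is nonlinear in $w$.

\section{FAMA}
We first describe the algorithm and then state its guarantee.

\subsection{Solving the Minimax Problem}
\subsubsection{Problem formulation}
The dual function is concave, but each of its gradients costs a nonconvex training run of about $\kappa$ rounds. A gradient of $\psi_z$ is cheap, because it comes from a well-conditioned strongly convex problem. However, $\psi_z$ is only an upper bound on $\psi$. FAMA rests on a converse, proved in Lemma~\ref{lem:avg}: if $z\in W(\lambda)$, then
\begin{equation}
\psi((1-\alpha)\lambda+\alpha v)\ge(1-\alpha)\psi(\lambda)+\alpha\psi_z(v)\qquad\text{for all }v\in\Lambda,\label{eq:key}
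\end{equation}
where $\alpha$ is about $1/\kappa$. Thus about $\kappa$ anchors suffice to halve the dual error.

Every $\psi_z$ is at least $\psi^*$ at the dual optimum. The ascent can therefore continue from one anchor to the next, with the distance to that optimum as a common potential. Each anchor then needs only about $1+\sqrt{\mu/\rho}$ ascent steps, and $\kappa\sqrt{\mu/\rho}=L/\sqrt{\mu\rho}$.

The phases below act on a risk $G$ with parameters $(L,\mu,\rho)$, where $\rho>0$. This risk is always $F$ plus quadratic terms known to the server. The phases use a starting model $w_0$, a bound $H$ on the initial gap, and a tolerance $\delta$. Set
\begin{equation}
n=\max\Big\{1,\Big\lceil\log_2\frac L{\sqrt{\mu\rho}}\Big\rceil\Big\},\qquad \nu=\frac\mu{4n},\qquad \alpha=\frac\nu{5L},\qquad K=\lceil8/\alpha\rceil.\label{eq:par}
\end{equation}

\subsubsection{Training phase}
$\textsc{Train}(\lambda,\delta)$ runs $J=\lceil\kappa\ln(2+4\kappa H/\delta)\rceil$ steps of stochastic gradient descent (SGD) on $G(\cdot,\lambda)$ from $w_0$. The step size is $1/L$, and the minibatches are chosen so that the aggregated gradient has variance at most $\mu\delta/(2\kappa)$. The last iterate is returned as the anchor.

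\subsubsection{Ascent phase}
$\textsc{Ascend}(z,v,\delta)$ uses
\[
A=\alpha/\rho,\qquad M=3L+\rho,\qquad q=\lceil\sqrt{8MA}\rceil,\qquad I=\lceil3\ln(8q(1+LD^2/\delta))\rceil,
\]
and gradients of variance at most $L\delta/(4q)$. It starts from $y_0=\bar y_0=v$. For $j=1,\dots,q$, put $\tau_j=2/(j+1)$ and $a_j=2Aj/(q(q+1))$, and perform three steps.
\begin{enumerate}
\item Set $u_j=(1-\tau_j)\bar y_{j-1}+\tau_jy_{j-1}$.
\item Obtain $x_j$ by $I$ SGD steps of size $1/(3L)$ on $G(\cdot,u_j)+L\|\cdot-z\|^2$, starting from $z$.
\item With a fresh estimate $\hat g_j$ of $\nabla_\lambda G(x_j,u_j)$, set $y_j=\Pi(y_{j-1}+a_j\hat g_j)$ and $\bar y_j=(1-\tau_j)\bar y_{j-1}+\tau_jy_j$.
\end{enumerate}
The output is $(\bar y_q,y_q)$.

\subsubsection{Aggregation and recovery phases}
The server mixes $\bar y_q$ into the multiplier with weight $\alpha$, and the next ascent starts from $y_q$. An epoch consists of $K$ such iterations. To turn dual accuracy into primal accuracy, \textsc{Solve} adds increasing dual regularizers, and FAMA calls it twice. Algorithm~\ref{alg} gives the details.

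\begin{algorithm}[ht]
\caption{FAMA}\label{alg}
\begin{algorithmic}[1]
\Function{Epoch}{$G,\lambda_0,\theta$}
\State $v_0\gets\lambda_0$
\For{$k=1$ to $K$}
\State $z_k\gets\textsc{Train}(\lambda_{k-1},\theta/6)$
\State $(\bar v_k,v_k)\gets\textsc{Ascend}(z_k,v_{k-1},\theta/6)$
\State $\lambda_k\gets(1-\alpha)\lambda_{k-1}+\alpha\bar v_k$
\EndFor
\State \Return $\frac1K\sum_{k=0}^{K-1}\lambda_k$
\EndFunction
\Function{Solve}{$G,w_0,H,\Theta,\eta$}
\State Fix \eqref{eq:par} from the parameters of $G$; \ $P\gets\lceil\log_2(\Theta/\nu)\rceil$; \ $\theta_0\gets\eta/(8P^2)$; \ pick $c_0\in\Lambda$
\For{$i=\lceil\log_2(H/\theta_0)\rceil$ down to $0$}
\State $c_0\gets\textsc{Epoch}(G,c_0,2^i\theta_0)$
\EndFor
\For{$s=1$ to $P$, with $G^0=G$, $\rho_s=2^s\rho$ and $\theta_s=2^{-s}\theta_0$,}
\State $G^s\gets G^{s-1}-\frac{\rho_{s-1}}2\|\lambda-c_{s-1}\|^2$
\State $c_s\gets\textsc{Epoch}(G^s,c_{s-1},\theta_s)$, using $\rho_s$ in \textsc{Ascend}
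\EndFor
\State \Return $\textsc{Train}(c_P,\theta_P)$
\EndFunction
\State $\bar F\gets F-\frac{\bar\rho-\rho}2\|\lambda-c\|^2$ for any $c\in\Lambda$
\State $z\gets\textsc{Solve}(\bar F,\ w_0,\ 2H,\ L,\ \epsilon/6)$, with parameters $(L,\mu,\bar\rho)$
\State $\hat w\gets\textsc{Solve}(\bar F+L\|w-z\|^2,\ z,\ 2H+4LD^2,\ 12L^2/\bar\rho,\ \epsilon/6)$, with parameters $(3L,L,\bar\rho)$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Convergence Guarantee}
\begin{definition}
A differentiable function $h:\R^d\to\R$ is $\mu$-PL if it is bounded below and $\|\nabla h(w)\|^2\ge2\mu(h(w)-\inf h)$ for all $w$.
\end{definition}

\begin{assumption}[Smoothness and Concavity]\label{as:smooth}
The gradient $\nabla F$ is $L$-Lipschitz on $\R^d\times\Lambda$. Every $F(w,\cdot)$ is $\rho$-strongly concave, where $0\le\rho\le L$ and $\rho=0$ means concave.
\end{assumption}

\begin{assumption}[PL Condition]\label{as:pl}
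For every $\lambda\in\Lambda$, the function $F(\cdot,\lambda)$ is $\mu$-PL, where $0<\mu\le L$.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{as:var}
Each client can draw independent unbiased estimates of $\nabla F_i$ with variance at most $B^2$.
\end{assumption}

Assumption~\ref{as:pl} holds, for example, if the risk is uniformly strongly convex in the network outputs and the tangent kernel is uniformly positive definite \cite{liu}. Under Assumption~\ref{as:var}, a round attains variance $\sigma^2$ if client $i$ averages $1+\lfloor p_iB^2/\sigma^2\rfloor$ estimates. Such a round uses at most $N+B^2/\sigma^2$ stochastic gradients.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:var} hold. Let $H\ge R(w_0)-\inf_\Lambda\psi$ and $0<\epsilon\le\min\{H,LD^2\}$, and put $\kappa=L/\mu$ and $\bar\rho=\max\{\rho,\epsilon/D^2\}$. Then FAMA returns $\hat w$ with $\E R(\hat w)-R^*\le\epsilon$ using
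\[
T=\tO\Big(\frac L{\sqrt{\mu\bar\rho}}+\kappa^2\Big)\ \text{rounds}\qquad\text{and}\qquad NT+\tO\Big(\frac{B^2}{\bar\rho\,\epsilon}+\frac{\kappa^4B^2}{\mu\epsilon}\Big)\ \text{stochastic gradients}.
\]
Here $\tO$ hides absolute constants and powers of logarithms of $\kappa$, $H/\epsilon$ and $LD^2/\epsilon$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

For $\rho>0$ and exact gradients, the round bound extends to $\Lambda=\R^m$, as shown at the end of Appendix~\ref{app:upper}. For the fairness problem, the theorem gives the following guarantee.

\begin{cor}\label{cor}
Suppose that the global risk of \eqref{eq:fair} satisfies the hypotheses of Theorem~\ref{thm:main}, and that $\psi$ has a maximizer of norm at most $D/4$. After $\tO(LD/\sqrt{\mu\epsilon}+\kappa^2)$ rounds,
\[
\E\mathcal L(\hat w)\le\min\{\mathcal L(w):\Delta_i(w)=0\text{ for all }i\}+\epsilon,\qquad \E\Big(\sum_ip_i\Delta_i(\hat w)^2\Big)^{1/2}\le\frac{4\epsilon}D.
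\]
\end{cor}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

Thus, with the stated minibatches and beyond an initial $\tO(\kappa^2)$ rounds, both the excess loss and the group disparity decay as $\tO(T^{-2})$.

\section{Lower Bounds}
This section shows that the leading terms of Theorem~\ref{thm:main} cannot be improved, and that Assumption~\ref{as:pl} cannot be replaced by its primal version.

A protocol is \emph{zero-respecting} if every party starts at the origin and makes a coordinate nonzero only after seeing it nonzero in one of its own gradients or in a message. With exact gradients, FAMA is zero-respecting when $\Lambda$ is a centered ball and its initial points are zero. The first result adapts the classical constructions of \cite{ouyang,zhz,as} to our setting.

\begin{thm}\label{thm:lower}
Let $\mu,\bar\rho\le L/16$. There are instances satisfying Assumptions~\ref{as:smooth}--\ref{as:var}, even $\mu$-strongly convex in $w$, on which $\E R(\hat w)-R^*\le\epsilon$ requires
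\begin{enumerate}
\item[(a)] at least $\lfloor L/(16\sqrt{\mu\bar\rho})\rfloor$ rounds for every zero-respecting protocol, even with two clients, exact gradients and unlimited local steps;
\item[(b)] a budget of at least $B^2/(576\bar\rho\epsilon)$ stochastic gradients for every algorithm that accesses the risk only through them.
\end{enumerate}
\end{thm}

The second result combines the PL chain of Yue et al.\ \cite{yue} with dual links of the kind used by Li et al.\ \cite{ltzj}.

\begin{thm}\label{thm:sep}
There are absolute constants $c,C>0$ with the following property. If $\kappa\ge C$ and $0<\rho\le L/C$, there is an $L$-smooth, $\rho$-strongly concave risk on $\R^d\times\R^m$ whose primal risk is $\mu$-PL, and on which every zero-respecting method needs at least $c\kappa\sqrt{L/\rho}$ gradients of $F$ to reduce $R-R^*$ by a factor of five.
\end{thm}
\begin{IEEEproof}[Proof of Theorems~\ref{thm:lower} and~\ref{thm:sep}]
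See Appendix~\ref{app:lower}.
\end{IEEEproof}

For $\rho\le L/\kappa^3$, the two PL assumptions therefore differ in complexity by a factor $\sqrt\kappa$, up to logarithms.

\section{Conclusion}
We proposed FAMA for smooth federated minimax problems that are concave in the multiplier and PL in the model for every multiplier. It attains the strongly convex round complexity, up to logarithms and an additive $\tO(\kappa^2)$ term, without any restriction on the form of the coupling. For Lagrangians this gives the optimal leading terms $LD/\sqrt{\mu\epsilon}$ in rounds and $B^2D^2/\epsilon^2$ in samples. We have not shown that the additive terms are optimal, and we do not determine the round complexity when $\bar\rho>L/\kappa^3$.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:upper}
We prove six lemmas and then the theorem. For $\rho>0$, write $G\in\mathcal C(L,\mu,\rho)$ if the following hold:
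\begin{itemize}
\item $G$ is $\rho$-strongly concave in $\lambda$, and $\mu$-PL in $w$ for every $\lambda$;
\item $\nabla_wG$ is $L$-Lipschitz in each variable;
\item $\nabla_\lambda G$ is $L$-Lipschitz in $w$ and $(L+\rho)$-Lipschitz in $\lambda$.
\end{itemize}
Subtracting $\frac\gamma2\|\lambda-c\|^2$ gives a member of $\mathcal C(L,\mu,\rho+\gamma)$. This changes neither $W(\lambda)$ nor $G(w,\lambda)-\psi(\lambda)$. Adding $L\|w-z\|^2$ gives a member of $\mathcal C(3L,L,\rho)$.

In the lemmas, $G\in\mathcal C(L,\mu,\rho)$, and $R,\psi,\psi_z,W$ refer to $G$. The only properties of the integer $n$ that we use are $n\ge1$ and $2^n\ge L/\sqrt{\mu\rho}$, so \eqref{eq:par} remains valid when $\rho$ increases. The first lemma collects known facts; compare \cite{karimi,nouiehed,guo,gda}.

\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(a)] Each $W(\lambda)$ is nonempty and closed, and
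\begin{equation}
\tfrac\mu2\dist^2(w,W(\lambda))\le G(w,\lambda)-\psi(\lambda).\label{eq:qg}
\end{equation}
If $z\in W(\lambda)$, then $\dist(z,W(\lambda'))\le\kappa\|\lambda-\lambda'\|$.
\item[(b)] The dual function has a maximizer $\lambda^*$, and $\psi^*-\psi(\lambda)\ge\frac\rho2\|\lambda-\lambda^*\|^2$. Every $w\in W(\lambda^*)$ satisfies $R(w)=G(w,\lambda^*)=\psi^*=R^*$.
\item[(c)] The primal risk is $(L+L^2/\rho)$-smooth.
\item[(d)] On an $L$-smooth $\mu$-PL function with initial error $e_0$, $J$ SGD steps of size $1/L$ and variance $\sigma^2$ leave expected error at most $e^{-J/\kappa}e_0+\sigma^2/(2\mu)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) A smooth PL function attains its minimum and has the quadratic growth \eqref{eq:qg} \cite{karimi}. Together with the PL inequality, this gives $\dist(z,W(\lambda'))\le\|\nabla_wG(z,\lambda')\|/\mu\le\kappa\|\lambda-\lambda'\|$.

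(b) As an infimum, $\psi$ is upper semicontinuous and $\rho$-strongly concave. This proves the first sentence. Fix $w\in W(\lambda^*)$ and $\lambda\in\Lambda$, and put $\lambda_t=\lambda^*+t(\lambda-\lambda^*)$. By (a), there are $w_t\in W(\lambda_t)$ with $w_t\to w$ as $t\downarrow0$. Concavity gives
\[
\psi^*\ge G(w_t,\lambda_t)\ge(1-t)\psi^*+tG(w_t,\lambda).
\]
Hence $G(w,\lambda)\le\psi^*$, and so $R(w)\le\psi^*\le R^*$.

(c) The maximizer of $G(w,\cdot)$ is $(L/\rho)$-Lipschitz in $w$, and Danskin's theorem applies \cite{gda}.

(d) One step changes the value by at most $(\sigma^2-\|\nabla\|^2)/(2L)$ in expectation. Apply the PL inequality and sum the geometric series.
\end{IEEEproof}

Inequality \eqref{eq:qg} controls the movement of a minimizer by the tangent to $\psi$ at the \emph{initial} multiplier. We need the tangent at the \emph{final} multiplier, while still prescribing the initial minimizer. The next lemma provides this.

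\begin{lemma}[Transport]\label{lem:transport}
For all $\lambda,\lambda'\in\Lambda$ and $z\in W(\lambda)$, there is $w'\in W(\lambda')$ with
\[
\frac\nu2\|w'-z\|^2\le\psi(\lambda')+\langle\nabla_\lambda G(w',\lambda'),\lambda-\lambda'\rangle-\psi(\lambda).
\]
\end{lemma}
\begin{IEEEproof}
Put $\lambda_j=\lambda+2^{j-n}(\lambda'-\lambda)$ for $j=0,\dots,n$. Then $\lambda_n=\lambda'$, and $\lambda_j$ is the midpoint of $\lambda$ and $\lambda_{j+1}$. Let $x_0$ be a point of $W(\lambda_0)$ nearest to $z$, and let $x_{j+1}$ be a point of $W(\lambda_{j+1})$ nearest to $x_j$. Define
\[
\ell_j(u)=\psi(\lambda_j)+\langle\nabla_\lambda G(x_j,\lambda_j),u-\lambda_j\rangle,\qquad b_j=\ell_j(\lambda)-\psi(\lambda).
\]
By concavity, $\ell_j\ge G(x_j,\cdot)\ge\psi$ on $\Lambda$. In particular $b_j\ge0$.

Consider the affine function $\ell_j-\ell_{j+1}$. At $\lambda_j$ it is at most zero. At $\lambda_{j+1}$, by \eqref{eq:qg}, it is at least
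\[
G(x_j,\lambda_{j+1})-\psi(\lambda_{j+1})\ge\tfrac\mu2\|x_{j+1}-x_j\|^2.
\]
Evaluating it at $\lambda=2\lambda_j-\lambda_{j+1}$ gives $b_{j+1}-b_j\ge\frac\mu2\|x_{j+1}-x_j\|^2$. Summation and the Cauchy--Schwarz inequality yield $\|x_n-x_0\|\le\sqrt{2nb_n/\mu}$.

Strong concavity gives $b_n\ge\frac\rho2\|\lambda'-\lambda\|^2$. By Lemma~\ref{lem:facts}(a) and the choice of $n$,
\[
\|x_0-z\|\le\kappa2^{-n}\sqrt{2b_n/\rho}\le\sqrt{2b_n/\mu}.
\]
Hence $\|x_n-z\|^2\le8nb_n/\mu=2b_n/\nu$. Take $w'=x_n$.
\end{IEEEproof}

\begin{lemma}[Averaging]\label{lem:avg}
For all $z\in\R^d$ and $\lambda,v\in\Lambda$,
\[
\psi((1-\alpha)\lambda+\alpha v)\ge(1-\alpha)\psi(\lambda)+\alpha\psi_z(v)-2\alpha L\dist^2(z,W(\lambda)).
\]
\end{lemma}
\begin{IEEEproof}
Let $\bar z\in W(\lambda)$ be nearest to $z$, and put $\lambda'=(1-\alpha)\lambda+\alpha v$. Apply Lemma~\ref{lem:transport} to $\bar z$ to get $w'$, and let $\ell$ be the tangent to $G(w',\cdot)$ at $\lambda'$. Then
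\[
\psi(\lambda')=(1-\alpha)\ell(\lambda)+\alpha\ell(v)\ge(1-\alpha)\Big(\psi(\lambda)+\frac\nu2\|w'-\bar z\|^2\Big)+\alpha G(w',v).
\]
Since $\alpha\le1/5$ and $\nu=5L\alpha$, we have $(1-\alpha)\nu/2\ge2\alpha L$. Also, $2\|w'-\bar z\|^2\ge\|w'-z\|^2-2\|z-\bar z\|^2$. The claim follows from $G(w',v)+L\|w'-z\|^2\ge\psi_z(v)$.
\end{IEEEproof}

From now on, the inputs of a subroutine, including $G$, may be random, provided that they are determined before it starts. We assume
\begin{equation}
\E\sup_{\lambda\in\Lambda}\,[G(w_0,\lambda)-\psi(\lambda)]\le H,\label{eq:H}
\end{equation}
a condition that dual regularization does not affect. By Lemma~\ref{lem:facts}(a) and (d), the output $z$ of $\textsc{Train}(\lambda,\delta)$ satisfies
\begin{equation}
L\,\E\dist^2(z,W(\lambda))\le2\kappa\Big(e^{-J/\kappa}H+\frac\delta{4\kappa}\Big)\le\delta.\label{eq:train}
\end{equation}

\begin{lemma}\label{lem:asc}
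If $z$ satisfies \eqref{eq:train} and $(\bar v,v^+)=\textsc{Ascend}(z,v,\delta)$, then
\[
\E[\psi^*-\psi_z(\bar v)]\le\frac1{2A}\E\big[\|v-\lambda^*\|^2-\|v^+-\lambda^*\|^2\big]+\delta.
\]
\end{lemma}
\begin{IEEEproof}
The function $h_u=G(\cdot,u)+L\|\cdot-z\|^2$ is $L$-strongly convex and $3L$-smooth. Its error at $z$ is at most
\[
\frac{\|\nabla_wG(z,u)\|^2}{2L}\le L\dist^2(z,W(\lambda))+LD^2.
\]
By Lemma~\ref{lem:facts}(d), the error $\zeta_j=h_{u_j}(x_j)-\psi_z(u_j)$ therefore satisfies
\[
\E\zeta_j\le e^{-I/3}(\delta+LD^2)+\frac\delta{8q}\le\frac\delta{4q}.
\]

Put $g_j=\nabla_\lambda G(x_j,u_j)$ and $\ell_j(u)=h_{u_j}(x_j)+\langle g_j,u-u_j\rangle$. We claim that, on $\Lambda$,
\begin{equation}
\ell_j(u)-2\zeta_j-\tfrac M2\|u-u_j\|^2\le\psi_z(u)\le\ell_j(u).\label{eq:model}
\end{equation}
The upper bound follows from concavity. For the lower bound, let $x^*$ minimize $h_{u_j}$ and put $t=\|u-u_j\|$. For every $w$,
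\[
h_u(w)\ge\psi_z(u_j)+\tfrac L2\|w-x^*\|^2+\langle g_j,u-u_j\rangle-L\big(\|w-x^*\|+\|x^*-x_j\|\big)t-\tfrac{L+\rho}2t^2.
\]
Apply $Lat\le\frac L2a^2+\frac L2t^2$ to both products and use $\frac L2\|x^*-x_j\|^2\le\zeta_j$. This proves \eqref{eq:model}.

Let $A_j=\sum_{i\le j}a_i$. Then $A_q=A$, $\tau_j=a_j/A_j$, and $Ma_j^2/A_j\le4MA/q^2\le1/2$. Since $\bar y_j-u_j=\tau_j(y_j-y_{j-1})$, inequality \eqref{eq:model} gives
\[
A_j\psi_z(\bar y_j)\ge A_{j-1}\psi_z(\bar y_{j-1})+a_j\ell_j(y_j)-2A_j\zeta_j-\tfrac14\|y_j-y_{j-1}\|^2.
\]
Because $\ell_j(\lambda^*)\ge\psi_z(\lambda^*)\ge\psi^*$, we have $\ell_j(y_j)\ge\psi^*-\langle g_j,\lambda^*-y_j\rangle$. Put $\xi_j=\hat g_j-g_j$. The projection inequality and Young's inequality give
\[
a_j\langle g_j,\lambda^*-y_j\rangle\le\tfrac12\|y_{j-1}-\lambda^*\|^2-\tfrac12\|y_j-\lambda^*\|^2-\tfrac14\|y_j-y_{j-1}\|^2+a_j^2\|\xi_j\|^2-a_j\langle\xi_j,\lambda^*-y_{j-1}\rangle.
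\]
The last term has mean zero. Combine these inequalities and sum over $j$. The distances telescope, and the accumulated error is
\[
\sum_j\big(2A_j\E\zeta_j+a_j^2\E\|\xi_j\|^2\big)\le\frac{A\delta}2+\frac{2A^2}q\cdot\frac{L\delta}{4q}\le A\delta,
\]
where we used $q^2\ge24LA$. Division by $A$ completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:epoch}
If $\E[\psi^*-\psi(\lambda_0)]\le2\theta$, then the output $c$ of $\textsc{Epoch}(G,\lambda_0,\theta)$ satisfies $\E[\psi^*-\psi(c)]\le\theta$. The epoch uses $\tO(L/\sqrt{\mu\rho}+\kappa^2)$ rounds. Beyond $N$ per round, it uses $\tO(B^2/(\rho\theta)+\kappa^3B^2/(\mu\theta))$ stochastic gradients.
\end{lemma}
\begin{IEEEproof}
Put $\delta=\theta/6$, $e_k=\E[\psi^*-\psi(\lambda_k)]$ and $d_k=\frac\rho2\E\|v_k-\lambda^*\|^2$. Since $\alpha/A=\rho$, Lemmas~\ref{lem:avg} and~\ref{lem:asc} and inequality \eqref{eq:train} give
\[
e_k+d_k\le(1-\alpha)e_{k-1}+d_{k-1}+3\alpha\delta.
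\]
Sum over $k$ and use $d_0\le e_0$. By concavity of $\psi$,
\[
\E[\psi^*-\psi(c)]\le\frac1K\sum_{k<K}e_k\le\frac{2e_0}{\alpha K}+3\delta\le\theta.
\]

We have $K=\tO(\kappa)$, $J=\tO(\kappa)$, $I=\tO(1)$ and $q=\mathcal O(1+\sqrt{\mu/\rho})$. The number of rounds is $K(J+q(I+1))$. The number of additional gradients is at most
\[
KJ\,\frac{2\kappa B^2}{\mu\delta}+Kq(I+1)\,\frac{4qB^2}{L\delta}.
\]
Both counts have the stated order.
\end{IEEEproof}

\begin{lemma}\label{lem:solve}
Let $\Theta\ge L$, $0<\eta\le H$ and $\E[R(w_0)-\inf_\Lambda\psi]\le H$. The output $z$ of $\textsc{Solve}(G,w_0,H,\Theta,\eta)$ satisfies
\[
\E\Big[\min_w\{R(w)+\Theta\|w-z\|^2\}-R^*\Big]\le\eta.
\]
The call uses $\tO(L/\sqrt{\mu\rho}+\kappa^2)$ rounds. Beyond $N$ per round, it uses $\tO(B^2/(\rho\eta)+\kappa^3\Theta B^2/(\mu^2\eta))$ stochastic gradients.
\end{lemma}
\begin{IEEEproof}
The hypothesis implies \eqref{eq:H} and bounds the expected initial dual error by $H$. By Lemma~\ref{lem:epoch}, the first loop produces $c_0$ with expected dual error at most $\theta_0$.

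Let $\psi^s$ be the dual function of $G^s$, and let $\lambda_s^*$ be its maximizer. We have $\psi^s\le\psi^{s-1}$, with equality at $c_{s-1}$. Passing from $G^{s-1}$ to $G^s$ therefore does not increase the dual error of $c_{s-1}$. By induction and Lemma~\ref{lem:epoch},
\begin{equation}
\E[\psi^s(\lambda_s^*)-\psi^s(c_s)]\le\theta_s\qquad(0\le s\le P).\label{eq:stage}
\end{equation}
Put $r_s=\|c_s-\lambda_s^*\|$. Then $\E(\rho_sr_s)^2\le2\rho_s\theta_s=2\rho\theta_0$.

Compare the values of the $2\rho_s$-strongly concave function $\psi^{s+1}$ at $\lambda_{s+1}^*$ and at $\lambda_s^*$. Since $\lambda_s^*$ maximizes $\psi^s$, this gives
\[
\|\lambda_{s+1}^*-c_s\|^2+2\|\lambda_{s+1}^*-\lambda_s^*\|^2\le r_s^2.
\]
Hence $\|\lambda_P^*-c_s\|\le\sum_{t=s}^{P-1}r_t$. The gradient of the total regularizer at $\lambda_P^*$ is $g=\sum_{s<P}\rho_s(\lambda_P^*-c_s)$, and it satisfies
\[
\|g\|\le2\sum_{t<P}\rho_tr_t,\qquad \E\|g\|^2\le8P^2\rho\theta_0.
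\]

Let $\bar z\in W(c_P)$ be nearest to $z$. Apply Lemma~\ref{lem:transport} to $G^P$ and $\bar z$, from $c_P$ to $\lambda_P^*$, to get $w'\in W(\lambda_P^*)$. By Lemma~\ref{lem:facts}(b), $\lambda_P^*$ maximizes $G^P(w',\cdot)$, so
\begin{equation}
\langle\nabla_\lambda G(w',\lambda_P^*)-g,\lambda-\lambda_P^*\rangle\le0\qquad\text{for all }\lambda\in\Lambda.\label{eq:opt}
\end{equation}
This has two consequences. First, by strong concavity of $G(w',\cdot)$,
\[
R(w')\le\psi(\lambda_P^*)+\max_\lambda\Big\{\langle g,\lambda-\lambda_P^*\rangle-\frac\rho2\|\lambda-\lambda_P^*\|^2\Big\}\le R^*+\frac{\|g\|^2}{2\rho}.
\]
Second, the inner product in Lemma~\ref{lem:transport} is nonpositive, so $\frac\nu2\|w'-\bar z\|^2\le\psi^P(\lambda_P^*)-\psi^P(c_P)$.

Use $w'$ as a candidate in the minimum. By \eqref{eq:train}, \eqref{eq:stage}, $2^P\ge\Theta/\nu$ and $P\ge2$, the expectation in the lemma is at most
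\[
4P^2\theta_0+\frac{4\Theta}\nu\theta_P+\frac{2\Theta}L\theta_P\le(4P^2+6)\theta_0\le\eta.
\]
There are logarithmically many epochs, and $\rho_s\theta_s=\rho\theta_0$ and $\theta_s\ge\theta_0\nu/(2\Theta)$. The costs follow from Lemma~\ref{lem:epoch}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Put $\eta=\epsilon/6$, $\Theta=12L^2/\bar\rho$ and $\tilde F=\bar F+L\|w-z\|^2$. Bars and tildes mark quantities of $\bar F$ and $\tilde F$. We have $\bar F\in\mathcal C(L,\mu,\bar\rho)$ and $0\le F-\bar F\le\epsilon/2$. Therefore
\[
R-R^*\le\bar R-\bar R^*+\epsilon/2,\qquad \bar R(w_0)-\inf\bar\psi\le2H.
\]
Lemma~\ref{lem:solve} applies to the first call and gives $\E\tilde R^*\le\bar R^*+\eta$.

Let $h$ be a $\Theta$-smooth function that is bounded below. Then $\|\nabla h\|^2\le2\Theta(h-\inf h)$, and Young's inequality gives
\begin{equation}
h(x)-\inf h\le2(h(w)-\inf h)+\Theta\|x-w\|^2\qquad\text{for all }x,w.\label{eq:sm}
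\end{equation}
Since $\bar\rho\le L$, Lemma~\ref{lem:facts}(c) shows that $\bar R$ and $\tilde R$ are both $\Theta$-smooth. Apply \eqref{eq:sm} to $\bar R$, with $x=z$ and $w$ a minimizer of $\tilde R$. This gives $\E[\bar R(z)-\bar R^*]\le(\Theta/L)\eta\le4LD^2$. Consequently,
\[
\E[\tilde R(z)-\inf\tilde\psi]\le\E\bar R(z)-\inf\bar\psi\le2H+4LD^2.
\]
Thus Lemma~\ref{lem:solve} applies to the second call. Together with \eqref{eq:sm}, it gives $\E[\tilde R(\hat w)-\tilde R^*]\le2\eta$. Hence
\[
\E\bar R(\hat w)\le\E\tilde R(\hat w)\le\bar R^*+3\eta,
\]
and so $\E R(\hat w)-R^*\le\epsilon$.

The first call has the costs stated in the theorem. The second call has primal condition number $3$. It needs $\tO(\sqrt{L/\bar\rho})$ rounds and $\tO(B^2/(\bar\rho\epsilon))$ additional gradients, which are within the same bounds. All hidden logarithms have the stated form because $L/\bar\rho\le LD^2/\epsilon$.
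\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
The proof of the last sentence of Lemma~\ref{lem:facts}(b) uses only concavity. So for the given maximizer $\lambda^*$ and any $w^*\in W(\lambda^*)$, the affine function $F(w^*,\cdot)$ is maximized at the interior point $\lambda^*$. Hence $\Delta_i(w^*)=0$ for all $i$.

We have $R\ge\mathcal L$, with equality on feasible models. Thus $R^*$ is the constrained optimum, and the first claim follows. The second follows from
\[
R(w)-R^*\ge R(w)-F(w,\lambda^*)\ge\frac D4\Big(\sum_ip_i\Delta_i(w)^2\Big)^{1/2}.
\]
\end{IEEEproof}

\emph{Unconstrained multipliers.} Let $\Lambda=\R^m$, $\rho>0$ and $B=0$. Take $H_0\ge\max\{\epsilon,R(w_0)-\psi(0)\}$ and $r=\sqrt{2H_0/\rho}$. Strong concavity gives $\|\lambda^*\|\le r$. Run FAMA on the centered ball of radius $3r$. The restricted problem has value $\psi^*$. Smoothness and the PL inequality at a point of $W(\lambda^*)$ give $\psi^*-\psi(\lambda)\le\kappa L\|\lambda-\lambda^*\|^2$, so $H=H_0+16\kappa Lr^2$ is a valid bound.

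The maximizer $\lambda'$ of $F(\hat w,\cdot)$ on the ball satisfies
\[
\tfrac\rho2\|\lambda'-\lambda^*\|^2\le F(\hat w,\lambda')-F(\hat w,\lambda^*)\le\epsilon.
\]
Hence $\|\lambda'\|\le2r$, so $\lambda'$ is also the maximizer on $\R^m$, and $R(\hat w)-R^*\le\epsilon$.

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:sep}}\label{app:lower}
In this appendix, $x$ denotes the model and $y$ the multiplier.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $k=\lfloor L/(16\sqrt{\mu\bar\rho})\rfloor\ge1$. Take $x,y\in\R^k$ with $\|y\|\le D/2$, and define the constant $x_0=\sqrt{2\epsilon/(\mu k)}$. Two clients of weight $1/2$ hold
\[
F_i(x,y)=\frac\mu2\|x\|^2+\frac L2\sum_{j\equiv i\ (\mathrm{mod}\ 2)}y_j(x_{j-1}-x_j)-\frac\rho2\|y\|^2.
\]
The coupling matrix of $F$ has norm at most $L/2$, so the assumptions hold.

Suppose that only coordinates of index at most $t$ are known. The owner of term $t+1$ can discover $y_{t+1}$ and $x_{t+1}$ but nothing further, and the other client discovers nothing beyond index $t$. After fewer than $k$ rounds, the output therefore has $x_k=0$. For such $x$, the feasible choice $y=\sqrt{\epsilon/(4k\bar\rho)}\,\mathbf 1$ gives
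\[
R(x)\ge\frac{L\epsilon}{4\sqrt2\,k\sqrt{\mu\bar\rho}}-\frac\epsilon8>2\epsilon.
\]
On the other hand, $R^*\le R(x_0\mathbf 1)=\epsilon$.

(b) Let $s=8\sqrt{\bar\rho\epsilon}$ and $b\in\{-s,s\}$. Every client holds the scalar risk
\[
F(x,y)=\tfrac\mu2x^2+y\big(\tfrac L2x-b\big)-\tfrac\rho2y^2,\qquad |y|\le D/2,
\]
with Gaussian noise of variance $B^2$ on its $y$-derivative. We have $R^*\le R(2b/L)\le\epsilon/2$. If $xb\le0$, choosing $|y|=\frac12\sqrt{\epsilon/\bar\rho}$ gives $R(x)\ge4\epsilon-\epsilon/8$, so $R(x)-R^*\ge3\epsilon$.

By Markov's inequality, a successful algorithm identifies the sign of $b$ with probability at least $2/3$ in both cases. The two distributions of its transcript are then at total variation distance at least $1/3$. With $S$ gradients, their Kullback--Leibler divergence is at most $2Ss^2/B^2$. Pinsker's inequality gives $S\ge B^2/(9s^2)=B^2/(576\bar\rho\epsilon)$.
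\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sep}]
We use Lemma~1 of \cite{yue}, with one block and the substitution $x\mapsto\mathbf 1-x$. It provides an absolute constant $C_0$ and a function $V\ge0$ with $33$-Lipschitz derivative, $V(1)=V'(0)=0$ and $V(0)=31/64$, such that
\[
g(x)=\tfrac12(1-x_1)^2+\tfrac12\sum_{j<k}(x_j-x_{j+1})^2+\sum_{j\le k}V(x_j)
\]
is $1/(C_0k)$-PL on $\R^k$, with minimum zero.

For $l\ge2$, let $Q$ be the Laplacian of the path on $l$ vertices plus $l^{-2}$ times the identity. Put $u=Q^{-1}e_1$, which is nonnegative because $Q$ is an M-matrix. Summing rows of $Qu=e_1$ gives
\[
\sum_iu_i=l^2,\qquad u_j-u_{j+1}=l^{-2}\sum_{i>j}u_i.
\]
Thus $u$ is nonincreasing with mean $l$, and $u_j-u_{j+1}\le(l-j)/l$. It follows that $l/2\le u_l\le u_1\le3l/2$. For $y\in\R^l$, define
\[
\chi(a,b,y)=\frac{ay_1-by_l}{\sqrt{u_l}}-\frac12y^\top Qy+\frac12\Big(1-\frac{u_1}{u_l}\Big)(a^2+b^2).
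\]
Since $(Q^{-1})_{11}=(Q^{-1})_{ll}=u_1$ and $(Q^{-1})_{1l}=u_l$, we have $\max_y\chi(a,b,y)=\frac12(a-b)^2$.

Obtain $F$ from $g$ by replacing each term $\frac12(x_j-x_{j+1})^2$ with $\chi(x_j,x_{j+1},y^j)$, using separate variables $y^j\in\R^l$. Then $R=g$. The risk $F$ is $l^{-2}$-strongly concave, and it is $L_0$-smooth for an absolute constant $L_0$.

Each gradient reveals at most one new coordinate, in the order $x_1,y^1_1,\dots,y^1_l,x_2,\dots$. If $k\ge4$, then after at most $kl/4$ gradients at least half of the $x_j$ are zero. At such a point, $R(x)\ge31k/128>R(0)/5$, because $R(0)\le k$.

Finally, multiply $F$ by $L/L_0$, and choose $k=\lfloor\kappa/(L_0C_0)\rfloor$ and $l=\lfloor\sqrt{L/(L_0\rho)}\rfloor$.
\end{IEEEproof}

\end{document}
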